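\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Ps}{\mathcal{P}_1}
\newcommand{\Pc}{\mathcal{P}_2}
\newcommand{\era}{\mathsf{e}}
\newcommand{\COT}{C_{\mathtt{OT}}}
\newcommand{\BSEC}[1]{W_{\mathrm{BSEC}(#1)}}

\begin{document}

\title{A Simple Proof of the Recursive Lower Bound on Oblivious Transfer Capacity via Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider oblivious transfer (OT) against a passive adversary over the binary symmetric erasure channel with erasure probability at most $1/2$, which includes the binary symmetric channel. Suda, Watanabe, and Yamaguchi derived a lower bound on its OT capacity from a protocol that runs information reconciliation and privacy amplification in each of $T$ rounds. In this paper, we give a short proof of their bound that uses neither tool. The main observation is that, for independent uniform channel inputs, the optimal OT rate is a concave function of the erasure probability. This leaves only the erasure probabilities $0$ and $1/2$ to be treated, and the only coding theorem needed is Shannon's. The proof gives the same rate in the same number of rounds, with exactly zero leakage to both parties.
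\end{abstract}

\section{Introduction} \label{section:introduction}

In secure computation, which goes back to Yao \cite{Yao82}, mutually distrustful parties evaluate a function of their inputs while revealing nothing else about them. Oblivious transfer (OT) \cite{EGL85} suffices for every two-party task of this kind \cite{Kilian88}, and a noisy channel in turn suffices for OT with information-theoretic security \cite{CK88}. The number of OT bits obtainable per channel use is the OT capacity of Nascimento and Winter \cite{NW08}. Ahlswede and Csisz\'ar \cite{AC13} bounded it from both sides, and Rao and Prabhakaran \cite{RP14} sharpened the upper bound.

For the binary symmetric erasure channel (BSEC) with erasure probability below $1/2$, the construction of \cite{AC13} leaves some channel outputs unused. Suda, Watanabe, and Yamaguchi \cite[Theorem 1]{SWY24} recycled those outputs over $T$ rounds and obtained the lower bound \eqref{eq:main} below. Each round of their protocol selects three index sets, reconciles one of them with a hash function, and extracts keys with a second hash function. The analysis tunes four sequences of lengths and accumulates errors and leakages over the rounds.

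For the binary symmetric channel (BSC), better rates have since been found in part of the parameter range, by polarization \cite{SW25}, by interactive parity checks \cite{Mergen26}, and by reverse reconciliation \cite{KW26}. The last method gives the closed form $H(2q(1-q))-H(q)$ for crossover probability $q$. However, for $q$ near $1/2$ this is smaller than the rate of erasure emulation \cite[Sec.~IV-D]{KW26}, and we know of no derivation of \eqref{eq:main} in its full range other than the original one.

In this paper, we give a simpler proof of \eqref{eq:main} in the same setting: a passive adversary, erasure probability $0\le p\le 1/2$, crossover probability $0<q<1$, and any $T\ge1$. We show that the best rate obtainable from uniform channel inputs is \emph{concave in $p$}. This has nothing to do with how OT is built; it holds because the receiver sees the erasures and can sort the outputs into piles. It remains to treat $p=1/2$ and $p=0$. At $p=1/2$, the erasure pattern is itself a one-time pad for the receiver's choice, and OT reduces to ordinary channel coding. At $p=0$, the known parity step applies. The bound is then the chord inequality between these two points, iterated. No hashing, reconciliation, or privacy amplification is involved. There is also no leakage to estimate, since it is exactly zero.

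The paper proceeds as follows. Section \ref{section:problem} fixes the definitions, and Section \ref{section:review} reviews two known building blocks. Section \ref{section:concavity} proves the bound. Section \ref{section:discussion} compares the two proofs. It also combines concavity with a result of \cite{KW26} to show that the bound is not tight when $p<1/2$ and $q\ne1/2$, even as $T\to\infty$.

\section{Problem Formulation} \label{section:problem}

We write $X^n=(X_1,\ldots,X_n)$ and $\overline{b}=b\oplus1$. Logarithms are binary, and $H(\cdot)$ is the binary entropy function. For $0\le p\le1$ and $0<q<1$, the channel $\BSEC{p,q}$ maps a bit $X$ to
\begin{align*}
Y=\begin{cases} X\oplus N & \text{if } E=0,\\ \era & \text{if } E=1,\end{cases}
\end{align*}
where the bits $E$ and $N$ are independent of each other and of $X$, with $\Pr(E=1)=p$ and $\Pr(N=1)=q$. The case $p=0$ is the BSC.

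The OT model is that of \cite{SWY24}. The sender $\Ps$ holds $K_0,K_1\in\{0,1\}^l$, the receiver $\Pc$ holds $B\in\{0,1\}$, and these three inputs are independent and uniform. The parties use a channel $W$ $n$ times, with input $X^n$ and output $Y^n$. They may also randomize and exchange noiseless messages, whose transcript is $\Pi$. Finally, $\Pc$ outputs $\hat K=\hat K(Y^n,\Pi,B)$. The protocol is $(\varepsilon,\delta_1,\delta_2)$-secure if
\begin{align}
\Pr(\hat K\ne K_B)&\le\varepsilon, \label{eq:correct}\\
d_{\mathtt{var}}(P_{K_{\overline B}Y^n\Pi B},P_{K_{\overline B}}\times P_{Y^n\Pi B})&\le\delta_1, \label{eq:sec1}\\
d_{\mathtt{var}}(P_{BK_0K_1X^n\Pi},P_B\times P_{K_0K_1X^n\Pi})&\le\delta_2, \label{eq:sec2}
\end{align}
where $d_{\mathtt{var}}$ is the variational distance. The OT capacity $\COT(W)$ is the supremum of those $R$ for which such a protocol with $l\ge nR$ exists for all $\varepsilon,\delta_1,\delta_2>0$ and all sufficiently large $n$.

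We only need protocols of a restricted form. Call $(X,Y)$ a \emph{$(p,q)$-sample} if $X$ is a uniform bit and $Y$ is the corresponding output of $\BSEC{p,q}$. A \emph{$T$-round protocol} starts from $n$ independent samples that are independent of the inputs. Each round consists of a noiseless message from $\Pc$ followed by one from $\Ps$, either of which may be empty. The protocol is \emph{private} if $\delta_1=\delta_2=0$, that is, if
\begin{itemize}
\item[(S1)] given $B=b$, the string $K_{\overline b}$ is independent of $(Y^n,\Pi)$, for $b=0,1$;
\item[(S2)] the law of $(K_0,K_1,X^n,\Pi)$ given $B=b$ does not depend on $b$.
\end{itemize}
Let $C_T(p,q)$ be the supremum of the rates achieved, with error probability tending to $0$, by private $T$-round protocols on $(p,q)$-samples. Since $\Ps$ can create the samples by sending uniform bits,
\begin{align} \label{eq:restricted}
\COT(\BSEC{p,q})\ge C_T(p,q)\ge0 \quad (T\ge0).
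\end{align}
The idea of keeping privacy perfect, so that protocols compose easily, and charging every failure to the error probability appears in Wang and Ishwar \cite{WI09}.

\section{Review of Building Blocks for BSEC} \label{section:review}

In this section, we recall the two known ingredients of the proof.

\paragraph*{Channel Coding}
The Shannon capacity of $\BSEC{1/2,q}$ is $\frac12(1-H(q))$. Thus, by the channel coding theorem \cite{Shannon48}, for every $0\le R<\frac12(1-H(q))$ there are encoders
\begin{align*}
c=(c_1,\ldots,c_n):\{0,1\}^l\to\{0,1\}^n,\qquad l\ge nR,
\end{align*}
and decoders whose error probability over this channel, for a uniform message, tends to $0$ as $n\to\infty$. Apart from the law of large numbers, this is the only result quoted in the proof of Theorem \ref{theorem:main}.

\paragraph*{Erasure Emulation}
Two noisy copies of a bit that disagree amount to an erasure \cite{CK88}, \cite[Example 1]{AC13}. We use the parity version of this step from \cite{SWY24}, and include the proof. Let
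\begin{align} \label{eq:prime}
p'=2q(1-q),\qquad q'=\frac{q^2}{q^2+(1-q)^2}.
\end{align}

\begin{lemma} \label{lemma:zero}
For $T\ge1$, we have $C_T(0,q)\ge\frac12C_{T-1}(p',q')$.
\end{lemma}

\begin{IEEEproof}
Group the $(0,q)$-samples into $\lfloor n/2\rfloor$ pairs. For a pair $(X_1,Y_1),(X_2,Y_2)$, the sender announces $D=X_1\oplus X_2$ in the first round, and the receiver computes
\begin{align*}
E'=Y_1\oplus Y_2\oplus D=N_1\oplus N_2 .
\end{align*}
Put $X'=X_1$, and put $Y'=Y_1$ if $E'=0$ and $Y'=\era$ otherwise. The bits $X_1,D,N_1,N_2$ are independent, $\Pr(E'=1)=p'$, and $\Pr(N_1=1|E'=0)=q'$. Hence $(X',Y')$ is a $(p',q')$-sample. The parties now run any private $(T-1)$-round protocol on the new samples.

Besides its own half of $(X',Y')$, all that a party holds from the pair is $D$ and, for $\Pc$ when $Y'=\era$, the bit $Y_1=X'\oplus N_1$. Given $(X',Y')$, these are independent fair coins, because $\Pr(N_1=1|E'=1)=\frac12$. They are not used again, so (S1) and (S2) are unaffected.
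\end{IEEEproof}

\section{Proof via Concavity} \label{section:concavity}

Let us first consider erasure probability $\frac12$. The receiver asks for one code bit per sample: a bit of the wanted codeword where the sample is intact, and a bit of the other codeword where it is erased. Erasures are fair coins, so these requests need no balancing. Protocol 1 does this with the code of Section \ref{section:review}.\footnote{Hiding the unwanted input behind erasures is due to Cr\'epeau \cite{Crepeau87}, and the masking of the choice bit follows Beaver \cite{Beaver95}. Adding a codeword to a noisily shared string is the device of Maurer \cite{Maurer93}; see also \cite{JW99}.}

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Protocol 1:} OT from $(\frac12,q)$-samples
\begin{enumerate}
\item $\Pc$ sends $J_i=B\oplus E_i$ for $i=1,\ldots,n$.
\item $\Ps$ sends $Z_i=X_i\oplus c_i(K_{J_i})$ for $i=1,\ldots,n$.
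\item $\Pc$ decodes $\hat K$ from $(Y_i\oplus Z_i)_{i=1}^n$, where $\era\oplus z=\era$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{lemma} \label{lemma:half}
For $T\ge1$, we have $C_T(\frac12,q)\ge\frac12(1-H(q))$.
\end{lemma}

\begin{IEEEproof}
Protocol 1 has one round, and
\begin{align} \label{eq:identity}
Y_i\oplus Z_i=\begin{cases}c_i(K_B)\oplus N_i&\text{if }E_i=0,\\ \era&\text{if }E_i=1.\end{cases}
\end{align}
The decoder therefore sees $c(K_B)$ through $\BSEC{1/2,q}$, and its error probability tends to $0$.

Since $X^n$ is uniform, $Z^n$ is uniform given $(B,K_0,K_1,E^n,N^n)$. Hence $K_{\overline B}$ is independent of $(Z^n,B,K_B,E^n,N^n)$. By \eqref{eq:identity}, this tuple determines $(Y^n,J^n,Z^n)$, which proves (S1).

Since $E^n$ is uniform, $J^n$ is uniform given $(B,K_0,K_1,X^n)$. As $Z^n$ is a function of $(J^n,K_0,K_1,X^n)$, this proves (S2).
\end{IEEEproof}

Next, we interpolate between Lemmas \ref{lemma:zero} and \ref{lemma:half}.

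\begin{lemma} \label{lemma:concave}
For $T\ge1$, the function $p\mapsto C_T(p,q)$ is concave on $[0,1]$.
\end{lemma}

\begin{IEEEproof}
Let $p=\lambda_0r_0+\lambda_1r_1$, where $r_0,r_1\in[0,1]$ and the weights $\lambda_0,\lambda_1>0$ sum to $1$. Define a joint law $P_{VE}$ by $P_V(v)=\lambda_v$ and $P_{E|V}(1|v)=r_v$, so that $P_E(1)=p$. The receiver, who knows $E^n$, draws the labels $V_i\sim P_{V|E}(\cdot|E_i)$ independently and includes $V^n$ in its first message. The pair $(V^n,E^n)$ is independent of $(X^n,N^n,K_0,K_1,B)$. Thus, given $V^n$, the samples remain independent of each other and of the inputs, and the $i$th one is an $(r_{V_i},q)$-sample.

Fix $0<\alpha<1$. For $v=0,1$, take private $T$-round protocols achieving a rate $\rho_v$ on $(r_v,q)$-samples. The parties run the two side by side, with the same $B$ and disjoint parts of $K_0,K_1$. Protocol $v$ uses the first $\lceil\alpha\lambda_vn\rceil$ samples labeled $v$. If there are too few, the parties stop after $V^n$; by the law of large numbers, this has probability tending to $0$. The total error probability therefore tends to $0$.

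Given $(V^n,B)$, the two runs and the unused samples are independent, and (S1) and (S2) are preserved under products of laws. So both conditions hold given any value of $V^n$, trivially so if the parties stop. Since $V^n$ is independent of the inputs, the combined protocol is private. Hence $C_T(p,q)\ge\alpha(\lambda_0\rho_0+\lambda_1\rho_1)$. Let $\alpha\to1$ and $\rho_v\to C_T(r_v,q)$.
\end{IEEEproof}

We can now state and prove the bound of \cite[Theorem 1]{SWY24}. Starting from $(p_1,q_1)$, iterate \eqref{eq:prime}:
\begin{align*}
p_{t+1}=2q_t(1-q_t),\qquad q_{t+1}=\frac{q_t^2}{q_t^2+(1-q_t)^2}.
\end{align*}

\begin{theorem} \label{theorem:main}
For $0\le p_1\le\frac12$, $0<q_1<1$, and $T\ge1$,
\begin{align}
&\COT(\BSEC{p_1,q_1})\ge C_T(p_1,q_1)\nonumber\\
&\qquad\ge\sum_{t=1}^T\bigg\{\prod_{j=1}^{t-1}\frac{1-2p_j}{2}\bigg\}p_t(1-H(q_t)). \label{eq:main}
\end{align}
In particular, every smaller rate is achieved in $T$ rounds with $\delta_1=\delta_2=0$ and vanishing error probability.
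\end{theorem}

\begin{IEEEproof}
The first inequality is \eqref{eq:restricted}. For the second, write $p_1=2p_1\cdot\frac12+(1-2p_1)\cdot0$. Lemma \ref{lemma:concave}, followed by Lemmas \ref{lemma:half} and \ref{lemma:zero}, gives
\begin{align*}
C_T(p_1,q_1)&\ge2p_1\,C_T(\tfrac12,q_1)+(1-2p_1)\,C_T(0,q_1)\\
&\ge p_1(1-H(q_1))+\frac{1-2p_1}{2}\,C_{T-1}(p_2,q_2).
\end{align*}
Since $0\le p_2\le\frac12$ and $0<q_2<1$, the claim follows by induction on $T$, starting from $C_0\ge0$.
\end{IEEEproof}

Note that the BSC, $p_1=0$, needs no separate treatment.

\section{Discussions} \label{section:discussion}

When the induction is unrolled, the samples pass from round to round as they do in \cite{SWY24}: our erasure-free pile corresponds to the indices recycled there, and the parity step is the same. The difference lies in what has to be analyzed. In \cite{SWY24}, the sorting of the samples is interleaved with the choice of $B$ and with key agreement. Here the sorting is a property of the capacity function, and the inputs are touched only in Protocol 1. That protocol needs no index sets, and the identity \eqref{eq:identity} together with Shannon's theorem takes the place of both Slepian--Wolf coding and the leftover hash lemma. We do not reduce the number of rounds, and we do not address whether they are necessary.

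Because Lemmas \ref{lemma:zero} and \ref{lemma:concave} treat protocols as black boxes, other constructions can be inserted into the recursion. As an illustration, we answer the question in \cite[Sec.~V]{SWY24} of whether \eqref{eq:main} is tight. For this purpose only, we quote the preprint of Koyama and Watanabe \cite[Corollary 1, Protocols 1 and 2]{KW26}: for $0<q\le\frac12$, every rate below $H(2q(1-q))-H(q)$ is achieved from $(0,q)$-samples and noiseless messages, with $\varepsilon,\delta_1,\delta_2\to0$. Let $R_T$ denote the sum in \eqref{eq:main}, and let $R_\infty=\lim_{T\to\infty}R_T$.

\begin{proposition}
If $0\le p_1<\frac12$, $0<q_1<1$, and $q_1\ne\frac12$, then $\COT(\BSEC{p_1,q_1})>R_\infty$.
\end{proposition}

\begin{IEEEproof}
Both sides are invariant under $q_1\mapsto1-q_1$, so assume $q_1<\frac12$. The ratio $q_t/(1-q_t)$ is squared at each step, so $q_t$ decreases to $0$. All the weights $w_t=\prod_{j<t}\frac{1-2p_j}{2}$ are positive.

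Define $C(p,q)$ like $C_T(p,q)$, but allow any number of rounds and require only $\delta_1,\delta_2\to0$. Lemma \ref{lemma:half} holds for $C$ a fortiori. The proofs of Lemmas \ref{lemma:zero} and \ref{lemma:concave} also apply to $C$, since the distances in \eqref{eq:sec1} and \eqref{eq:sec2} do not increase when fair coins are appended, and at most add over runs that are independent given $B$. Iterating as in Theorem \ref{theorem:main} and omitting the last use of Lemma \ref{lemma:zero}, we get
\begin{align*}
\COT(\BSEC{p_1,q_1})\ge R_T+2w_{T+1}\,C(0,q_T).
\end{align*}
On the other hand, $w_{t+1}\le w_t/2$ and $p_t\le2q_T$ for $t>T$, so
\begin{align*}
R_\infty\le R_T+2w_{T+1}\cdot2q_T .
\end{align*}
Finally, $H(2q(1-q))-H(q)=(1+o(1))\,q\log\frac1q$ as $q\to0$. By the quoted result, $C(0,q_T)>2q_T$ for large $T$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Yao82}
A.~C. Yao, ``Protocols for secure computations,'' in \emph{Proc. FOCS}, 1982, pp.~160--164.

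\bibitem{EGL85}
S.~Even, O.~Goldreich, and A.~Lempel, ``A randomized protocol for signing contracts,'' \emph{Commun. ACM}, vol.~28, no.~6, pp.~637--647, 1985.

\bibitem{Kilian88}
J.~Kilian, ``Founding cryptography on oblivious transfer,'' in \emph{Proc. STOC}, 1988, pp.~20--31.

\bibitem{CK88}
C.~Cr\'epeau and J.~Kilian, ``Achieving oblivious transfer using weakened security assumptions,'' in \emph{Proc. FOCS}, 1988, pp.~42--52.

\bibitem{NW08}
A.~C.~A. Nascimento and A.~Winter, ``On the oblivious-transfer capacity of noisy resources,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~6, pp.~2572--2581, 2008.

\bibitem{AC13}
R.~Ahlswede and I.~Csisz\'ar, ``On oblivious transfer capacity,'' in \emph{Information Theory, Combinatorics, and Search Theory}, LNCS, vol.~7777. Springer, 2013, pp.~145--166.

\bibitem{RP14}
K.~S. Rao and V.~M. Prabhakaran, ``A new upperbound for the oblivious transfer capacity of discrete memoryless channels,'' in \emph{Proc. IEEE ITW}, 2014, pp.~35--39.

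\bibitem{SWY24}
S.~Suda, S.~Watanabe, and H.~Yamaguchi, ``An improved lower bound on oblivious transfer capacity via interactive erasure emulation,'' in \emph{Proc. IEEE ISIT}, 2024, pp.~1872--1877, arXiv:2401.14965.

\bibitem{SW25}
S.~Suda and S.~Watanabe, ``An improved lower bound on oblivious transfer capacity using polarization and interaction,'' in \emph{Proc. IEEE ISIT}, 2025, arXiv:2501.11883.

\bibitem{Mergen26}
G.~Mergen, ``Oblivious transfer capacity of the binary symmetric channel: Low-noise and tension bounds,'' preprint, Dec.~2026, cited as described in \cite{KW26}.

\bibitem{KW26}
S.~Koyama and S.~Watanabe, ``A new lower bound on oblivious transfer capacity via reverse reconciliation,'' arXiv:2612.46743.

\bibitem{WI09}
Y.~Wang and P.~Ishwar, ``Bootstrapped oblivious transfer and secure two-party function computation,'' 2009, arXiv:0902.0822.

\bibitem{Shannon48}
C.~E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst. Tech. J.}, vol.~27, pp.~379--423 and 623--656, 1948.

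\bibitem{Crepeau87}
C.~Cr\'epeau, ``Equivalence between two flavours of oblivious transfers,'' in \emph{CRYPTO '87}, LNCS, vol.~293. Springer, 1988, pp.~350--354.

\bibitem{Beaver95}
D.~Beaver, ``Precomputing oblivious transfer,'' in \emph{CRYPTO '95}, LNCS, vol.~963. Springer, 1995, pp.~97--109.

\bibitem{Maurer93}
U.~M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, pp.~733--742, 1993.

\bibitem{JW99}
A.~Juels and M.~Wattenberg, ``A fuzzy commitment scheme,'' in \emph{Proc. ACM CCS}, 1999, pp.~28--36.

\end{thebibliography}

\end{document}
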